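# Interpolation for Nested Modular Sums in Extensions of Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifier-free Presburger arithmetic with integer division and uninterpreted functions (PAID+UF) is decidable and closed under interpolation, but each of its formulae inspects only a bounded number of function values. We extend it by *folds*, which combine the values of a term over an interval in a finite monoid. Bodies, bounds and nesting are unrestricted. If the monoid is a group of prime-power order, the logic remains decidable and has computable interpolants. This covers wrap-around sums and exclusive-ors of machine words, and extends to extensional arrays with bounded difference operators. Over Presburger arithmetic with a bit predicate, these groups are exactly the finite monoids for which either property holds. Over plain Presburger arithmetic, we classify the substitution-closed logics that define no new arithmetic and in which uninterpreted functions can be replaced by tables of bounded size. They are PAID+UF and its extensions by sums modulo a single prime.

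## 1 Introduction

An *interpolant* of an unsatisfiable conjunction $A \wedge B$ is a consequence of $A$ that contradicts $B$ and mentions only symbols common to both. A model checker that uses interpolants as candidate invariants feeds them back into its solver. It therefore needs an assertion logic that is decidable, closed under Boolean operations, and closed under interpolation.

For integer programs, Brillout, Kroening, Rümmer and Wahl [1] found such a logic between two extremes. Quantifier-free Presburger arithmetic with uninterpreted functions lacks interpolants, while the quantified version, QPA+UF, has no complete calculus [2]. Their logic PAID+UF admits guarded quantifiers, which amount to division by a literal. Since a guard has at most one solution, PAID+UF cannot describe the result of a loop over an array. The usual way to obtain quantifiers of unbounded range is to restrict what may stand beneath them, as in the array property fragment [3]. That fragment is not closed under interpolation [4].

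This paper asks which binders of unbounded range can be added with *no* restriction on their use. We study folds, the loops that accumulate a product in a finite monoid. Bounded universal quantification is one example. Another is

$$\sum_{j=r(i)}^{r(i+1)-1} a(j)\cdot b(c(j)) \pmod{2^{64}},$$

a row of a sparse matrix product in machine arithmetic. Its bounds depend on data, and it reads one array through another.

Our main result is that folds over a finite $p$-group, that is, a group whose order is a power of a prime $p$, preserve decidability and effective interpolation (Theorems 4 and 6). Folds may be nested to any depth and may occur in bounds, in conditions, and in arguments of uninterpreted functions of any arity. The proof treats formulae as polynomials of bounded degree over $\mathbb F_p$ and builds interpolants by taking successive differences. The result carries over to extensional arrays once bounded difference operators are added (Theorem 8).

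We then give two converses. The first concerns Büchi arithmetic, which adds a bit predicate to Presburger arithmetic. The positive results hold there too, and *every* other finite monoid destroys both decidability and interpolation (Corollary 10). Over plain Presburger arithmetic we prove this failure for monoids that are not groups, and leave groups of order divisible by two primes open.

The second converse covers arbitrary binders over Presburger arithmetic. Ground instantiation, the method of [1], succeeds because an uninterpreted function can be replaced by a table whose size depends only on the formula. We show that a substitution-closed logic with this property, if it defines no new arithmetic, is equivalent either to PAID+UF or to the logic of sums modulo one prime (Theorem 11). In particular, all such logics have interpolation, and PAID+UF is the only first-order one.

## 2 Background

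### 2.1 Arithmetic with Functions and Folds

*Base arithmetic.* We work over one of two structures. The first is Presburger arithmetic $(\mathbb Z,+,<,0,1)$. The second is Büchi arithmetic, its expansion by the predicate $\mathit{bit}(x,y)$, which says that $y\ge0$ and that $x$ is a power of two occurring in the binary expansion of $y$. *Definable* means first-order definable in the chosen structure. Both structures have the following properties.

- **(A1)** The first-order theory is decidable.
- **(A2)** If $R(x,\bar y)$ is definable and $m>0$ is a literal, then $|\{x\in[a,b] : R(x,\bar y)\}| \bmod m$ is an effectively definable function of $a,b,\bar y$.
- **(A3)** For definable $R(\bar x,\bar y)$, one can effectively define a total function of $\bar x$ that returns a solution $\bar y$ whenever one exists.

For Presburger arithmetic, (A1) and (A2) are covered by [5]. In Büchi arithmetic, the definable relations are effectively the automatic ones [6], and these are effectively closed under modulo counting [7]. Integers are coded here by sign and absolute value. For (A3), take the lexicographically least solution in the order $0,1,-1,2,-2,\dots$.

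*Syntax.* Let $M$ be a finite monoid with carrier $\{0,\dots,|M|-1\}$. The logic FOLD($M$) has the terms

$$t \ ::=\ x \ \big|\ h(t,\dots,t) \ \big|\ f(t,\dots,t) \ \big|\ \bigodot_{x=t}^{t} t .$$

Here $x$ is a variable, $h$ is a total definable function given by its definition, and $f$ is an uninterpreted *function symbol* of positive arity. The fold $\bigodot_{x=s}^{t} r$ binds $x$ in $r$. It reduces the values $r(s),r(s+1),\dots,r(t)$ modulo $|M|$ and multiplies them in $M$, in this order. An empty product is the neutral element.

A *formula* is a term read as a condition, true when its value is non-zero. We write $[\![\phi]\!]\in\{0,1\}$ for its truth value. Numerals, comparisons, Boolean connectives and the conditional $\mathit{ite}$ are definable functions. Free variables serve as uninterpreted constants. An uninterpreted predicate is a function symbol used only as a condition; to keep this form in an interpolant, replace $f(\bar t)$ by $[\![f(\bar t)]\!]$.

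Presburger-definable functions are piecewise affine with rational coefficients [8]. Over Presburger arithmetic, the fold-free formulae therefore have exactly the expressive power of PAID+UF.

*Example 1.* Let $M=\mathbb Z/2^{64}$ and write $\sum$ for the fold. The valid formula

$$\sum_{j=0}^{m}\sum_{i=0}^{n}\mathit{ite}(k(i)\doteq j,\,a(i),\,0)\ \doteq\ \sum_{i=0}^{n}\mathit{ite}(0\le k(i)\le m,\,a(i),\,0)$$

relates the total of a weighted histogram to its input. Multiplication of machine words depends only on residues, so it is definable. Hence one can also state, for instance, associativity of multiplication for word matrices of symbolic dimensions. □

### 2.2 States, Patches and Degree

*States.* Fix finitely many function symbols. A *location* is a pair $(f,\bar a)$ of a symbol and an argument tuple. A *state* $\sigma$ maps locations to integers, and $\mathbf 0$ is the zero state. We write $t(\bar x;\sigma)$ for the value of a term. A function $F$ of states is *continuous* if every $\sigma$ has a finite set of locations such that $F$ is constant on the states that agree with $\sigma$ there. For fixed $\bar x$, every term is continuous.

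*Patches.* A *patch* of size $k$ lists, for each symbol, $k$ locations and $k$ values. We write $\sigma[\bar s\leftarrow\bar b]$ for the result of overwriting the addresses $\bar s$ with the values $\bar b$, from left to right. Thus $\sigma[\bar s\leftarrow\sigma(\bar s)]=\sigma$.

Patching can be expressed with $\mathit{ite}$. So $t(\bar x;\sigma[\bar s\leftarrow\bar b])$ is again a term, with additional variables $\bar s,\bar b$, and $t(\bar x;\mathbf 0[\bar s\leftarrow\bar b])$ is a term without function symbols.

*Degree.* Fix a prime $p$, and let $F$ map states to $\mathbb F_p$. Given states $\sigma,\sigma'$, let $\sigma_T$ agree with $\sigma'$ on the set $T$ of locations and with $\sigma$ elsewhere. For finite $S$, the states $\sigma_T$ with $T\subseteq S$ form a *cube*. On this cube, $F$ is given by a unique multilinear polynomial in the indicators $X_\ell=[\![\ell\in T]\!]$. The coefficient of $\prod_{\ell\in U}X_\ell$ is

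$$\sum_{T\subseteq U}(-1)^{|U\setminus T|}F(\sigma_T). \tag{1}$$

We say that $F$ has *degree at most $d$* if its polynomial on every cube does. Degree at most $-1$ means $F=0$. Degree bounds add under products. They are preserved by sums, including infinite sums with only finitely many non-zero summands at each state.

**Lemma 2.** *Let $F$ have degree at most $d\ge0$.*

*(i) If $\rho,\rho'$ assign values to the same finite set of locations, then $\sigma\mapsto F(\sigma[\rho])-F(\sigma[\rho'])$ has degree at most $d-1$.*

*(ii) If $F$ is continuous and $F(\sigma')\ne0$, then for every $\sigma$ there is a set $T$ with $|T|\le d$ and $F(\sigma_T)\ne0$.*

*(iii) If $F$ is continuous and not identically zero, there are patches $(\bar s,\bar b_1),\dots,(\bar s,\bar b_{2^d})$ of size $d$ such that every state $\sigma$ has $F(\sigma[\bar s\leftarrow\bar b_j])\ne0$ for some $j$.*

*Proof.* (i) By telescoping, assume that $\rho,\rho'$ differ at one location $\ell$. Given a cube on $S$, let $P$ be the polynomial of $F$ on the cube formed from $\sigma[\rho]$, $\sigma'[\rho']$ and $(S\setminus\operatorname{dom}\rho)\cup\{\ell\}$. The difference is $P|_{X_\ell=0}-P|_{X_\ell=1}$, which has degree at most $d-1$.

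(ii) By continuity, $F(\sigma_S)\ne0$ for some finite $S$. Take a minimal $T\subseteq S$ with $F(\sigma_T)\neq0$. By (1), the monomial of $T$ has a non-zero coefficient, so $|T|\le d$.

(iii) Let $k\le d$ be the exact degree of $F$. Choose a cube with a non-zero monomial on a set $U$ of size $k$, and let $\rho_T$ be the restriction of $\sigma_T$ to $U$. The continuous function

$$D(\tau)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}F(\tau[\rho_T])$$

is non-zero at $\sigma$. It arises from $F$ by $k$ differences, so it has degree at most $0$ by (i). By (ii), it is non-zero everywhere. Hence every $\tau$ has some $F(\tau[\rho_T])\ne0$. Pad all $\rho_T$ with the same additional addresses, set to zero, and repeat patches as needed. □

## 3 Interpolation for Folds over $p$-Groups

In this section, $G$ is a finite $p$-group, possibly trivial, and the base is Presburger or Büchi arithmetic.

### 3.1 Eliminating Uninterpreted Functions

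Define the *weight* of a term by

$$w(x)=0,\qquad w(h(\bar t))=\sum_i w(t_i),\qquad w(f(\bar t))=1+\sum_i w(t_i),$$

$$w\Big(\bigodot_{x=s}^t r\Big)=w(s)+w(t)+(|G|-1)\,w(r).$$

The next lemma adapts the low-degree representation of $p$-group computations from circuit complexity [10].

**Lemma 3.** *Let $t$ be a FOLD($G$) term. For every $\bar x$ and every $\chi:\mathbb Z\to\mathbb F_p$, the function $\sigma\mapsto\chi(t(\bar x;\sigma))$ has degree at most $w(t)$. If $t$ has no function symbols, it is effectively definable.*

*Proof.* We use induction on $t$. Since $\chi(t)=\sum_b\chi(b)[\![t=b]\!]$, it suffices to bound the degree of $[\![t=b]\!]$. Variables are trivial, and applications are handled by

$$[\![h(\bar t)=b]\!]=\sum_{\bar a:\,h(\bar a)=b}\ \prod_i[\![t_i=a_i]\!],\qquad [\![f(\bar t)=b]\!]=\sum_{\bar a}[\![\sigma(f,\bar a)=b]\!]\prod_i[\![t_i=a_i]\!].$$

For a fold, we work in the group algebra $\mathbb F_p[G]$. Write $\langle n\rangle$ for the basis element belonging to $n\bmod|G|$. As $G$ is a $p$-group, the augmentation ideal $J$, spanned by the elements $\langle n\rangle-1$, is nilpotent. Its dimension is $|G|-1$, so $J^{|G|}=0$. Expanding the product of the factors $1+(\langle r(x)\rangle-1)$ gives, for integers $i,j$,

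$$\Big\langle\bigodot_{x=i}^{j}r\Big\rangle=\sum_{k<|G|}\ \sum_{i\le x_1<\dots<x_k\le j}(\langle r(x_1)\rangle-1)\cdots(\langle r(x_k)\rangle-1). \tag{2}$$

The coordinates of the left side are the indicators of the possible values of the fold. Those of the right side have degree at most $(|G|-1)w(r)$. Multiplying by $[\![s=i]\!][\![t=j]\!]$ and summing over $i,j$ proves the bound.

In the absence of function symbols, (2) expresses each indicator by iterated sums modulo $p$ of definable functions. These are effectively definable by (A2). □

Equation (2) also shows that all non-trivial $p$-groups yield the same expressive power, since each contains $\mathbb Z/p$. Sums and exclusive-ors of different word widths can thus be mixed freely.

**Theorem 4 (Decidability).** *Let $\phi$ be a FOLD($G$) formula and $V$ a set of function symbols. Every model of $\phi$ remains a model after resetting all but at most $w(\phi)$ suitably chosen locations of $V$ to zero. The relations $\exists\sigma.\,\phi(\bar x;\sigma)$ and $\forall\sigma.\,\phi(\bar x;\sigma)$ are effectively definable, and satisfiability is decidable.*

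*Proof.* Apply Lemma 2(ii) to $[\![\phi]\!]$, with the model as $\sigma'$ and with $\sigma$ obtained from it by zeroing $V$. This proves the first claim. Taking all symbols as $V$, we see that $\exists\sigma.\,\phi$ is equivalent to $\exists\bar s,\bar b.\ \phi(\bar x;\mathbf 0[\bar s\leftarrow\bar b])$ with a patch of size $w(\phi)$. This relation is definable by Lemma 3. The universal case is dual, and (A1) gives decidability. □

### 3.2 Constructing Interpolants

Theorem 4 trades local function symbols for local variables. These variables cannot in general be eliminated.

*Example 5.* Let $G=\mathbb Z/2^{64}$ and $S(a,b)=\sum_{i=a}^b f(i)$. Consider

$$A=\ 0\le c\le n\wedge S(1,c)\doteq S(c+1,n),\qquad B=\ 0\le d\le n\wedge S(1,d)\doteq S(d+1,n)+1 .$$

The formula $2\mid S(1,n)$ is an interpolant. The strongest consequence $\exists c.\,A$, however, is not expressible. To see this, put $n=2m+1$, $f(n)=2$, $f(2i-1)=t_i$ and $f(2i)=-t_i$, with $t_i\in\{0,1\}$. Then $\exists c.\,A$ holds exactly if some $t_i$ is $1$. This function has degree $m$, which for large $m$ exceeds any bound from Lemma 3. □

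**Theorem 6 (Interpolation).** *For every unsatisfiable conjunction $A\wedge B$ of FOLD($G$) formulae, one can compute an interpolant in FOLD($G$).*

The idea is as follows. By Lemma 2(iii), one of a few fixed patches turns the current state into a model of $A$. In the patched state, $B$ is false. The present value of $B$ thus equals its *change* under the patch, and this change has lower degree. The next lemma turns the observation into a recursion.

**Lemma 7 (Separation).** *Let $u(\bar x,\bar y)$ be a formula, and let $v(\bar x,\bar z)$ be a term such that $v\bmod p$ has degree at most $e$ for all $\bar x,\bar z$. Call a value of $\bar x$* good *if no $\bar y,\bar z,\sigma$ satisfy both $u$ and $v\not\equiv0 \pmod p$. From $u,v,e$ one can compute a formula $I(\bar x)$, over the function symbols of $u$ and $v$, such that for good $\bar x$*

$$u\Rightarrow I\qquad\text{and}\qquad v\not\equiv0 \pmod p\ \Rightarrow\ \neg I .$$

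*Proof.* We use induction on $e$, for all $u$ and $v$ at once. If $e=-1$, take $I=\mathit{true}$. Otherwise let $d=w(u)$, and consider the condition

$$\forall\sigma.\ \bigvee_{j=1}^{2^d}u(\bar x,\bar y_0;\sigma[\bar s\leftarrow\bar b_j]) \tag{3}$$

on $\bar x$, $\bar y_0$ and patches $(\bar s,\bar b_j)$ of size $d$. It is effectively definable by Theorem 4. Let $W(\bar x)$ say that (3) has a solution $\bar y_0,\bar s,\bar b_1,\dots,\bar b_{2^d}$. By (A3), choose these tuples as definable functions of $\bar x$ that solve (3) whenever $W$ holds. Lemma 2(iii) gives $u\Rightarrow W$.

With fresh variables $\bar b$, define

$$\begin{aligned} c_j&=u(\bar x,\bar y_0;\sigma[\bar s\leftarrow\bar b_j]),\\ u_j&=c_j\wedge u(\bar x,\bar y;\sigma[\bar s\leftarrow\bar b]),\\ v_j&=v(\bar x,\bar z;\sigma[\bar s\leftarrow\bar b])-v(\bar x,\bar z;\sigma[\bar s\leftarrow\bar b_j]).\end{aligned}$$

The only free variables of $c_j$ are $\bar x$. By Lemma 2(i), $v_j \bmod p$ has degree at most $e-1$. If $\bar x$ is good and $u_j$ holds, then both terms in $v_j$ vanish modulo $p$. So for good $\bar x$ and arbitrary $\bar b$, the tuple $(\bar x,\bar b)$ is good for $u_j,v_j$. The induction hypothesis supplies formulae $I_j(\bar x,\bar b)$. Put

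$$I\ =\ W\wedge\bigvee_{j}\big(c_j\wedge I_j(\bar x,\sigma(\bar s))\big),$$

where $\sigma(\bar s)$ is the tuple of terms that read the addresses $\bar s$.

To check the implications, fix a good $\bar x$ and a state $\sigma$. Let $\bar b=\sigma(\bar s)$, so that $\sigma[\bar s\leftarrow\bar b]=\sigma$.

- Suppose $u$ holds. Then $W$ holds, and by (3) so does some $c_j$. Hence $u_j$ holds, and therefore $I_j$ and $I$.
- Suppose $v\not\equiv0$, and let $j$ be any index for which $c_j$ holds. Goodness gives $v(\bar x,\bar z;\sigma[\bar s\leftarrow\bar b_j])\equiv0$. Hence $v_j\equiv v\not\equiv0$, and $I_j$ is false. So $I$ is false. □

*Proof (of Theorem 6).* Let $\bar x$ be the shared variables. Replace each local function symbol of $A$ by a table with $w(A)$ entries, described by fresh variables, and with default value zero. Call the result $u(\bar x,\bar y)$. By Theorem 4, $\exists\bar y.\,u$ holds exactly if the shared symbols can be extended to a model of $A$. Obtain $u'(\bar x,\bar z)$ from $B$ in the same way. Since $A\wedge B$ is unsatisfiable, every $\bar x$ is good for $u$ and $v=[\![u']\!]$. Apply Lemma 7 with $e=w(v)$. □

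For the trivial group over Presburger arithmetic, this reproves the closure of PAID+UF under interpolation [1]. Integer division enters through the choice functions for (3).

### 3.3 Interpolation for Extensional Arrays

Designate some unary function symbols $a,b,\dots$ as *array symbols*, and add array terms $E::=a\mid\mathit{store}(E,t,t)$. As in the fold-free setting [1, 13], interpolants need a way to name the positions at which arrays differ. For literals $k\ge0$ and $1\le i\le k$, we add the following integer terms.

- $\mathit{select}(E,t)$ has its usual meaning.
- $\mathit{dist}_k(E,E')$ is the number of positions at which $E$ and $E'$ differ, truncated at $k+1$.
- $\mathit{diff}_{k,i}(E,E')$ is the $i$-th smallest such position if their number lies in $[i,k]$, and $0$ otherwise.

Extensional equality is $\mathit{dist}_0(E,E')\doteq0$. All these terms may occur inside folds. We call the resulting logic FOLD($G$)+AR.

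**Theorem 8.** *FOLD($G$)+AR is decidable and effectively closed under interpolation.*

The proof, in Appendix A, distinguishes cases according to which arrays differ in only a few positions.

## 4 Limits of the Extension

### 4.1 Other Finite Monoids

**Theorem 9.** *Let $M$ be a finite monoid. Suppose that $M$ is not a group, or that the base is Büchi arithmetic and $M$ is not a $p$-group for any prime $p$. Then FOLD($M$) is undecidable and not closed under interpolation.*

Under either assumption, the logic can express universal quantification over arbitrarily long chains. The details are in Appendix B. Together with Theorems 4 and 6, we obtain:

**Corollary 10.** *Over Büchi arithmetic, the following are equivalent for a finite monoid $M$: (i) FOLD($M$) is decidable; (ii) FOLD($M$) is closed under interpolation; (iii) $M$ is a possibly trivial $p$-group for some prime $p$.*

### 4.2 Arbitrary Binders

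We now fix Presburger arithmetic as the base and make no assumption about syntax. A *term logic* $L$ is a set of integer-valued maps $t(\bar x;\sigma)$, each involving finitely many variables and function symbols, with three properties.

- **(L1)** $L$ contains the variables and is closed under application of definable functions and of function symbols.
- **(L2)** $L$ is closed under substitution of a term for a variable, and of $\lambda\bar y.\,r$ for a function symbol, where $r\in L$. The other variables of $r$ remain free.
- **(L3)** Every term without function symbols is definable.

Formulae are again terms read as conditions. Two logics are *equivalent* if their formulae express the same properties.

We say that $L$ has the *table property* if for every formula $\phi$ and symbol $f$ there is a $k$ such that, in any model of $\phi$, one can replace $f$ by a function with at most $k$ non-zero values and still have a model. All other symbols and variables stay unchanged. Neither computability nor continuity is assumed.

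**Theorem 11.** *Up to equivalence, the term logics with the table property are exactly PAID+UF and the logics FOLD($\mathbb Z/p$), for primes $p$.*

The listed logics qualify by Lemma 3 and Theorem 4. The converse is proved in Appendix C. There we show that a formula sensitive to unboundedly many locations must count modulo some prime. In the presence of such counting, a formula of unbounded degree would express long conjunctions and so violate the table property.

**Corollary 12.** *Every term logic with the table property is closed under interpolation. If all its formulae are expressible in QPA+UF, it is equivalent to PAID+UF.*

*Proof.* The first claim follows from Theorems 11 and 6. For the second, if FOLD($\mathbb Z/p$) were expressible in QPA+UF, a first-order sentence would say of a finite set of integers that its size is divisible by $p$. By [14], a first-order property of finite sets over $(\mathbb Z,+,<)$ that depends only on their order type is expressible with the order alone. The usual Ehrenfeucht–Fraïssé argument rules this out for divisibility of the size. □

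## 5 Related Work and Conclusion

**Related work.** Brillout et al. [1] prove the fold-free case of Theorems 4 and 6 over Presburger arithmetic, using an interpolating sequent calculus. Bruttomesso et al. [13] restore quantifier-free interpolation for arrays with a *diff* function. Our treatment of arrays follows their idea of separating arrays at finite distance from the others.

Several decidable array logics support aggregation. Daca et al. [15] fold guarded counter updates over an array, and Raya [16] adds sums to combinatory array logic. Raya and Ringeissen [17] prove interpolation results for combinatory array logic with iterated diffs and for a flat fragment with cardinality constraints. These logics restrict how the running index may be used. In return, they offer exact counts or universal statements, which FOLD($G$) lacks. With unrestricted bodies, exact sums express bounded universal quantifiers, so Appendix B applies to them.

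Folds are a term version of the monoid quantifiers of Barrington, Immerman and Straubing [9]. Barrington, Straubing and Thérien [10] use low-degree polynomials to study computations over nilpotent groups. The exponential-size simulation of conjunction by two primes, which Appendix B implements in Büchi arithmetic, also comes from that line of work. Goldmann and Russell [11] use solutions of small support to decide equations over nilpotent groups. Theorem 4 transfers this idea to symbolic bounds and uninterpreted functions.

The inductions in Lemmas 7 and 16 are related to the degree reduction of Nisan and Smolensky for decision trees, presented in [12]. Theorem 11 is a characterisation in the manner of Lindström [19]. We know of no earlier interpolation theorem or classification of this kind for nested modular sums.

**Conclusion.** PAID+UF can be extended by unrestricted folds over $p$-groups without losing decidability or interpolation. Over Büchi arithmetic, no other finite monoid can be used. Over Presburger arithmetic, no other term logic retains the table property.

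Two matters remain open. First, we have not settled either property over plain Presburger arithmetic for groups such as $\mathbb Z/6$. Krebs and Sreejith [18] show that, on words, group quantifiers with addition cannot simulate an existential quantifier, which blocks the direct route to undecidability. Second, our procedures are not efficient. The weight grows by a factor of $|G|-1$ with each nested fold, so practical use at machine word sizes would need better bounds for special classes of bodies.

## A Theorem 8: Folds and Extensional Arrays

For the formulae under consideration, choose $K\ge1$ so that, for every subterm $\mathit{dist}_k(E,E')$ or $\mathit{diff}_{k,i}(E,E')$, it is at least $k$ plus the number of stores in $E$ and $E'$. Call distinct array symbols *near* if they satisfy the formula $\mathit{near}_{ab}=(\mathit{dist}_K(a,b)\le K)$. A formula $\phi$ gives rise to two kinds of cases.

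*The near cases.* For distinct array symbols $a,b$ of $\phi$, let $\phi_{ab}$ result from replacing $a$ by $\mathit{store}(b,\bar c,\bar d)$, a chain of $K$ stores with fresh variables. A model of $\phi$ in which $a,b$ are near satisfies $\phi_{ab}$ with

$$c_i=\mathit{diff}_{K,i}(a,b),\qquad d_i=\mathit{select}(a,c_i). \tag{4}$$

Conversely, a model of $\phi_{ab}$ yields a model of $\phi$ by reinterpreting $a$.

*The far case.* Suppose no two array symbols of $\phi$ are near. We remove the array operations, innermost first.

- A $\mathit{select}$ becomes a conditional term.
- If $E,E'$ are built on different symbols, they differ in more than $k$ positions. So $\mathit{dist}_k$ is $k+1$ and $\mathit{diff}_{k,i}$ is $0$.
- If they are built on the same symbol, they can differ only at the written positions. So both operations are definable functions of these positions and of the values of $E,E'$ there.

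Let $\phi_0$ be the result, conjoined with the assertion that each pair of array symbols of $\phi$ differs at $K+1$ distinct positions, named by fresh variables. Then $\phi_0$ is a FOLD($G$) formula that implies $\phi$. Every model of $\phi$ without a near pair extends to a model of $\phi_0$.

Thus $\phi$ is satisfiable exactly if $\phi_0$ or some $\phi_{ab}$ is. Decidability follows from Theorem 4 by induction on the number of array symbols.

For interpolation, we use induction on the number of array symbols in $A\wedge B$. For each pair $a,b$ of shared array symbols, form $A_{ab}$ and $B_{ab}$ with the *same* fresh variables. Their conjunction is unsatisfiable and has fewer array symbols. Compute an interpolant, substitute (4), and call the result $I_{ab}$. It separates $A$ from $B$ whenever $\mathit{near}_{ab}$ holds.

Next, let the formulae $A^i$ be $A_0$ and all $A_{ab}$ with $a$ local to $A$. Define the $B^j$ likewise, with different fresh variables. Each $A^i\wedge B^j$ is unsatisfiable, since a model would yield a model of $A\wedge B$ after reinterpreting local symbols. It has an interpolant $I^{ij}$, by Theorem 6 for $A_0\wedge B_0$ and by the induction hypothesis otherwise. If no shared pair is near, every model of $A$ extends to a model of some $A^i$, and likewise for $B$. Hence

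$$\bigvee_{a,b}(\mathit{near}_{ab}\wedge I_{ab})\ \vee\ \Big(\bigwedge_{a,b}\neg\mathit{near}_{ab}\ \wedge\ \bigvee_i\bigwedge_j I^{ij}\Big),$$

with $a,b$ ranging over the shared pairs, is an interpolant of $A\wedge B$. □

## B Theorem 9: Failure for Other Monoids

We first express universal quantification along a chain of *positions* $1,1^+,1^{++},\dots$.

*Case 1: $M$ is not a group.* Some element of $M$ is not invertible, and one of its powers is an idempotent $\epsilon$ different from the neutral element. Fold the neutral element where $\phi(x)$ holds and $\epsilon$ elsewhere. The result is neutral exactly if $\phi$ holds throughout the interval. We take the positive integers as positions, with $x^+=x+1$.

*Case 2: the base is Büchi arithmetic, and $M$ is a group whose order has distinct prime divisors $p,q$.* By Cauchy's theorem, $M$ has elements of orders $p$ and $q$. So sums modulo $p$ and sums modulo $q$ are both expressible. We take the powers of two as positions, with $x^+=2x$.

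Let $N=2^m$, and let $X$ be the set of positions below $N$. Every vector $y\in\mathbb F_p^X$ has a unique code $y_1,\dots,y_{p-1}\in[0,N-1]$ with pairwise disjoint bits, where $y(x)=\sum_c c\,[\![\mathit{bit}(x,y_c)]\!]$. Being a code is definable.

For a formula $\phi(x)$, put $T=\{x\in X:\neg\phi(x)\}$. One sum modulo $p$ computes $\sum_{x\in T}y(x)$. Around it, $p-1$ nested sums modulo $q$ count the codes for which this value is $1$. The number of these codes is $0$ if $T=\emptyset$, and $p^{m-1}\not\equiv0\pmod q$ otherwise. So we can express that $\phi$ holds at all positions below $N$.

In either case, let a counter machine accept a set $Z\subseteq\mathbb N$. Represent its control state and counters by unary function symbols. Let $A_Z(n)$ say that

- $n\ge0$, and position $1$ holds the initial configuration for input $n$;
- $N$ is a position and holds an accepting configuration;
- for every position $x<N$, the configuration at $x^+$ is a successor of the one at $x$.

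For a given $n$, this formula is satisfiable exactly if $n\in Z$. Taking the halting set as $Z$ proves undecidability.

Finally, the formulae without function symbols and with no free variable other than $n$ can be effectively listed as $I_0,I_1,\dots$. They can also be effectively evaluated. So $Z=\{n\in\mathbb N:\neg I_n(n)\}$ is computable. Rename symbols so that $A_Z$ and $A_{\mathbb N\setminus Z}$ share only $n$. Their conjunction is unsatisfiable. An interpolant would be some $I_k$ that defines $Z$ on $\mathbb N$, which fails at $n=k$. □

## C Theorem 11: Logics with the Table Property

Let $L$ be a term logic with the table property, and write $[n]=\{1,\dots,n\}$. For a formula $\phi$ of $L$, the relations $\exists\sigma.\,\phi$ and $\forall\sigma.\,\phi$ are definable. Indeed, we can replace the symbols by tables one after another and apply (L2) and (L3).

### C.1 Continuity and Bounded Degree

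A *set function* maps subsets of $\mathbb Z$ to $\{0,1\}$. A family of set functions is *realised* if a single formula with a unary symbol $P$ computes each member as a function of $T=\{i:P(i)\ne0\}$, under a suitable interpretation of its other symbols and variables. The table property gives:

> **(∗)** For each realised family there is a $k$ such that every member that is not identically zero takes the value $1$ on a set of size at most $k$.

In particular, no realised family contains $T\mapsto[\![\,[n]\subseteq T\,]\!]$ for infinitely many $n$.

Realised families are closed under fixed Boolean combinations, using disjoint auxiliary symbols and variables. They are also closed under precomposition with all maps $T\mapsto T'$ in which each membership $j\in T'$ depends on at most one membership in $T$. For this, substitute $\lambda j.\,\mathit{ite}(P(\rho(j)),\kappa_1(j),\kappa_0(j))$ for $P$, with fresh symbols $\rho,\kappa_0,\kappa_1$.

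A *minor* of a formula $\phi$ is a set function $H$ obtained as follows. Fix $\bar x$, two states $\sigma_0,\sigma_1$, and a labelling of locations by integers. Let $H(T)$ be the truth value of $\phi$ in the state that follows $\sigma_1$ at locations with label in $T$, and $\sigma_0$ elsewhere. The minors of $\phi$ form a realised family, because fresh symbols can hold both states and the labelling.

**Lemma 13.** *Let $g:\mathbb N\to\{0,1\}$. If the functions $T\mapsto g(|T\cap[n]|)$, for $n\in\mathbb N$, form a realised family, then $g$ is periodic.*

*Proof.* Suppose that for every $n$ there are $a,b$ with $g(a)\ne g(b)$ and $g(a+i)=g(b+i)$ for all $i\in[n]$. Then

$$g(a+|[n]\setminus T|)\ne g(b+|[n]\setminus T|)$$

holds exactly if $[n]\subseteq T$. These conditions form a realised family, contradicting (∗).

So for some $n$, any $n$ consecutive values of $g$ determine the preceding one. We conclude as in [20]. For every $a$, two of the indices $a,\dots,a+2^n$ are followed by the same $n$ values. Working backwards, their distance $q\le2^n$ satisfies $g(i)=g(i+q)$ for all $i\le a$. Some $q$ occurs for infinitely many $a$, and it is a period. □

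**Lemma 14.** *Every formula of $L$ is continuous for each fixed $\bar x$.*

*Proof.* Suppose $\phi$ is discontinuous at $\sigma_0$. For any finite set of locations, some modification of $\sigma_0$ outside that set changes the truth value. By (∗), applied to a minor with an injective labelling or to its negation, a finite such modification exists. Repeating this gives infinitely many disjoint finite modifications. They yield a minor $H$ with $H(\{i\})\ne H(\emptyset)$ for all $i$ in the set $\mathbb N_+$ of positive integers.

Consider the conditions $H'(T\cap\mathbb N_+)\ne H'(\pi(T\cap\mathbb N_+))$, where $H'$ is any minor of $\phi$ and $\pi:\mathbb N_+\to\mathbb N_+$ is any injection. They form a realised family; let $k$ be its bound from (∗). By Ramsey's theorem, we may pass to an infinite subset of the modifications and renumber, so that $H(T)$ depends only on $|T|$ for $T\subseteq\mathbb N_+$ of size at most $k$. Then (∗) gives $H(T)=H(\pi(T))$ for all $T\subseteq\mathbb N_+$ and all $\pi$.

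Consequently, $H$ is constant on infinite subsets of $\mathbb N_+$, and $H(T)=g(|T|)$ on finite ones, for some $g$ with $g(0)\ne g(1)$. By Lemma 13, $g$ has a period $q$. Put $T'=\{j\in T:j>q\}$. The condition that $H(T'\cup[i])$ has the same value for $i=0,\dots,q$ holds for infinite $T'$ and for no finite $T'$. This contradicts (∗). □

**Lemma 15.** *There is a prime $p$ such that each formula of $L$ has bounded degree over $\mathbb F_p$, uniformly in $\bar x$.*

*Proof.* Call a formula *sensitive* if for every $m$ it has a minor with $H(\{i\})\ne H(\emptyset)$ for all $i\in[m]$.

Suppose no formula is sensitive. Then the restrictions of a given formula to cubes have sensitivity bounded by some $s$: at each point, at most $s$ single-coordinate changes alter the value. By [21], their real multilinear polynomials have degree at most $s^2$. These polynomials have integer coefficients, so any prime will do.

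Now suppose $\phi$ is sensitive. By the finite Ramsey theorem, for every $n$ it has a minor that depends only on $|T\cap[n]|$ and distinguishes the sizes $0$ and $1$. König's lemma gives a single $g$, with $g(0)\ne g(1)$, such that all functions $T\mapsto g(|T\cap[n]|)$ are minors. By Lemma 13, $g$ has a least period $q>1$. The values $g(j),\dots,g(j+q-1)$ determine $j\bmod q$. Hence, for a prime $p\mid q$, one formula $\psi$ realises the conditions $|T\cap[n]|\not\equiv0\pmod p$ for all $n$.

Assume that some formula $\chi$ has unbounded degree over this $\mathbb F_p$. By (1), for infinitely many $n$ it has a minor $H$ with

$$\sum_{Y\subseteq[n]}(-1)^{|Y|}H(Y)\not\equiv0\pmod p .$$

List the subsets of $[n]$ as $Y_1,\dots,Y_m$, taking those of even size once and those of odd size $p-1$ times. The number of $j\in[m]$ with $H(Y_j\cap T)=1$ is congruent to $\sum_Y(-1)^{|Y|}H(Y\cap T)$. This is non-zero modulo $p$ if $[n]\subseteq T$. Otherwise, toggling an element of $[n]\setminus T$ cancels the summands in pairs.

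Let $\theta$ realise the minors of $\chi$, and let a fresh symbol $R(j,i)$ encode $i\in Y_j$. Substitute $\lambda j.\,\theta[P:=\lambda i.\,P(i)\wedge R(j,i)]$ for $P$ in $\psi$. The result realises $[\![\,[n]\subseteq T\,]\!]$ for infinitely many $n$, contradicting (∗). □

Fix this prime $p$, and let $\equiv$ denote congruence modulo $p$. Every term $v$ of $L$ satisfies $v\equiv\sum_{c=0}^{p-1} c\,[\![v\equiv c]\!]$. So $v\bmod p$ is continuous and has bounded degree. We call its maximal degree over all $\bar x$ the degree of $v$.

### C.2 Every Formula is Expressible by Sums

**Lemma 16.** *Every term of $L$ is congruent to a FOLD($\mathbb Z/p$) term.*

*Proof.* We use induction on the degree $e$ of $v$. The case $e=-1$ is trivial.

By continuity, for each $\bar x$ there is an $N\ge0$ such that $v(\bar x;\sigma)\equiv v(\bar x;\mathbf 0)$ whenever $\sigma$ vanishes on the set $C$ of locations with all arguments in $[-N,N]$. This condition on $(\bar x,N)$ is definable. By (A3), we take $N$ to be a definable function of $\bar x$.

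Order $C$ lexicographically. Let $\sigma^\ell$ be $\sigma$ with all locations of $C$ from $\ell$ onwards set to zero. The expression

$$\Delta(\bar x,\ell,b;\sigma)=v(\bar x;\sigma^\ell[\ell\leftarrow b])-v(\bar x;\sigma^\ell)$$

is a term of $L$ for each choice of the symbol of $\ell$, with the arguments of $\ell$ as variables. By Lemma 2(i), its degree is at most $e-1$, so the induction hypothesis applies. Telescoping gives

$$v(\bar x;\sigma)\equiv v(\bar x;\mathbf 0)+\sum_{\ell\in C}\Delta(\bar x,\ell,\sigma(\ell);\sigma).$$

The first summand is definable by (L3). The second consists of one nested fold for each function symbol. □

### C.3 Every Proper Extension Expresses Sums

Call a term *simple* if it is congruent to a fold-free term.

**Lemma 17.** *If $L$ has a term that is not simple, then $L$ is closed under folds over $\mathbb Z/p$.*

*Proof.* Choose a non-simple $v$ of least degree $e$. We may assume that it has a single function symbol, by merging symbols with a tag argument. By minimality and Lemma 2(i), for each patch size the term

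$$\Delta(\bar x,\bar s,\bar b;\sigma)=v(\bar x;\sigma[\bar s\leftarrow\bar b])-v(\bar x;\sigma[\bar s\leftarrow\bar0])$$

is simple. Call a patch of size $e$ *active* for $\bar x$ if $v(\bar x;\mathbf 0[\bar s\leftarrow\bar b])\not\equiv v(\bar x;\mathbf 0)$. Patches are *disjoint* if they share no address.

*Step 1: the number of pairwise disjoint active patches is unbounded as $\bar x$ varies.* Suppose it is at most $K$. The addresses of a maximal disjoint family form a list $\bar s$ of length at most $Ke$. For all $\sigma$ we have $v(\bar x;\sigma[\bar s\leftarrow\bar 0])\equiv v(\bar x;\mathbf 0)$, since otherwise Lemma 2(ii) would give a further disjoint active patch. By (A3), a list of length $Ke$ with this property can be chosen as a definable function of $\bar x$. Then

$$v(\bar x;\sigma)\equiv v(\bar x;\mathbf 0)+\Delta(\bar x,\bar s,\sigma(\bar s);\sigma),$$

so $v$ is simple, a contradiction.

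*Step 2: progressions of active patches.* Every definable set is a finite union of *linear sets* $z+Q$, where $Q$ is a finitely generated additive monoid of integer vectors [22]. For each residue $c\not\equiv0$, decompose in this way the set of tuples $(\bar x,\bar s,\bar b)$, with a patch of size $e$, such that $\Delta(\bar x,\bar s,\bar b;\mathbf 0)\equiv c$.

By Step 1, one of these linear sets contains two points $z+u$ and $z+u'$ with the same $\bar x$ and with disjoint patches. Fix this set and its residue $c$. For $0\le i\le n$, it contains

$$z+iu+(n-i)u'=(\bar x_n,\bar s_{n,i},\bar b_{n,i}).$$

Here $\bar x_n$ does not depend on $i$, and each address in $\bar s_{n,i}$ is an injective function of $i$.

*Step 3: removing interactions.* Fix a fold-free term congruent to $\Delta(\bar x_n,\bar s_{n,i},\bar b_{n,i};\sigma)$. Let $R_{n,i}$ consist of the addresses $\bar s_{n,i}$ and the locations that this term reads in the state $\mathbf 0$. These are boundedly many definable functions of $(n,i)$.

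Call $(n,i,j)$ a *conflict* if $i,j\in[0,n]$ are distinct and $R_{n,i}$ meets $\bar s_{n,j}$. The set of conflicts is definable, and each pair $(n,i)$ has boundedly many conflicting $j$.

Let $z'+Q'$ be one of its linear sets. The rational span of $Q'$ does not contain $(0,0,1)$. Otherwise two vectors $r,r'\in Q'$ would differ only in the last coordinate, and the points $z'+kr+(l-k)r'$, for $0\le k\le l$, would give arbitrarily many $j$ for one pair $(n,i)$. Hence every conflict satisfies one of finitely many rational equations

$$j-i=\alpha i+\beta n+\gamma .$$

Choose an integer $\delta\ge1$ larger than every $|\gamma|$. Choose integers $0<i^*<n^*$ with $\alpha i^*+\beta n^*\ne0$ for all equations with $(\alpha,\beta)\ne(0,0)$. For $m\ge0$ and a large constant $C$, put

$$N=C(m+1),\qquad n=Nn^*,\qquad i_t=Ni^*+\delta t\quad(0\le t\le m).$$

All $i_t$ lie in $[0,n]$. A conflict $(n,i_t,i_{t'})$ would require

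$$\delta(t'-t)=N(\alpha i^*+\beta n^*)+\alpha\delta t+\gamma .$$

For $(\alpha,\beta)=(0,0)$, this contradicts the choice of $\delta$. Otherwise it is impossible once $C$ is large, because all other terms are bounded by a fixed multiple of $m+1$. So the patches with indices $i_0,\dots,i_m$ have no conflicts. In particular, they are disjoint.

*Step 4: counting.* For $T\subseteq[0,m]$, let $\tau_T$ be the zero state overwritten by the patches with indices $i_t$, for $t\in T$. Apply these patches one at a time. Just before patch $i_t$ is applied, the state vanishes on $R_{n,i_t}$. So $\Delta$ has the same residue as in the zero state, and $v$ increases by $c$. Therefore

$$v(\bar x_n;\tau_T)\equiv v(\bar x_n;\mathbf 0)+c\,|T| .$$

Now let $\phi(y)$ be a formula of $L$ and let $a\le b$ be bounds. Take $m=b-a$ and $T=\{t\in[0,m]:\phi(a+t)\}$. Whether a location belongs to one of the patches, the index $t$ of that patch, and the value written are all definable from the location and $m$. So $\tau_T$ is described by a term of $L$. Substituting it into $v$ yields a term for the number of $y\in[a,b]$ that satisfy $\phi$, modulo $p$.

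A sum modulo $p$ is a linear combination of such counts, one for each residue of the summand. Empty intervals are handled by a conditional. □

*Proof (of Theorem 11).* By (L1), $L$ contains all fold-free terms. If every term of $L$ is simple, then $L$ is equivalent to PAID+UF. Otherwise $L$ contains FOLD($\mathbb Z/p$) by Lemma 17, and each of its formulae is expressible in FOLD($\mathbb Z/p$) by Lemma 16. □
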